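# Efficient Parameter Estimation of Gaussian Random Field Models at Arbitrary Locations from Polylogarithmically Many Realizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tajbakhsh, Aybat and del Castillo proved that their two-stage estimator recovers the covariance parameters of a Gaussian random field to accuracy $\epsilon$ from $N=O(\epsilon^{-2}\log n)$ realizations at $n$ sites. The hidden constant is polynomial in $n$ and in the condition number of the covariance matrix. We add a reweighted third stage, solved by gradient descent. It estimates every parameter with its Cramér–Rao standard error, constant included, once $N$ is polylogarithmic in these two quantities. Apart from a fixed identifying subset, the sites are arbitrary. For the anisotropic squared exponential model this holds at every interior parameter value. For the Matérn model with unknown smoothness, anisotropy and nugget, and for other analytic families, it holds outside a set of parameter values of arbitrarily small volume. One realization suffices if the design contains polylogarithmically many separated copies of the identifying subset.

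***Keywords—*** Gaussian random fields, hyperparameter estimation, Cramér–Rao bound, statistical curvature, nonconvex optimization.

## 1 Introduction

Fitting a Gaussian random field (GRF) means estimating a few covariance parameters from observations at many sites. Maximum likelihood is the usual benchmark, but the likelihood is not concave. It is also hard to analyze when sites are clustered, because the covariance matrix is then ill conditioned and different parameters are learned at very different rates.

Tajbakhsh, Aybat and del Castillo [1] proposed Sparse Precision matrix Selection (SPS), in which a convex fit of the precision matrix is followed by least squares. Their main result, Theorem 4.2, gives error $\epsilon$ from $O(\epsilon^{-2}\log n)$ realizations; see [2] for multivariate fields. The sample size required by its proof is at least of order $n^4\operatorname{cond}(C^*)^4\epsilon^{-2}\log n$, where $C^*$ is the true covariance matrix. The guarantee therefore deteriorates as sites are added, although the information can only grow.

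We improve both the sample size and the conclusion. With high probability, our estimator satisfies
$$|\hat\theta_j-\theta_j^*-\Delta_j|\le\varepsilon\,\mathrm{se}_j\qquad\text{for every parameter }j. \tag{1}$$
Here $\mathrm{se}_j$ is the Cramér–Rao standard error of the full design, and $\Delta_j$ has mean zero and variance exactly $\mathrm{se}_j^2$.

The requirement on $N$ involves a number $\gamma$ that measures how well a subset of the sites identifies the model. A fixed subset gives $\gamma\gtrsim1$. For summable covariances, $m$ separated copies of it give $\gamma\gtrsim\sqrt m$. Let $b$ bound the norm of the precision matrix and let $L\asymp\log(nb)$. For a fixed family, accuracy $\varepsilon$ and confidence level, we obtain:

| Model | Parameter values covered | Sufficient for (1) |
|---|---|---|
| Any family with two bounded parameter derivatives | all interior values | $N\gamma^2\gtrsim n^2b^2$ |
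| Anisotropic squared exponential | all interior values | $N\gamma^2\gtrsim L^2\log^4L$ |
| Anisotropic Matérn or rational quadratic, shape unknown | all but a fraction $\delta$ of any fixed interior cube | $N\gamma^2\gtrsim L^6/\delta^2$ |

With a nugget bounded away from zero, $L\asymp\log n$ for every design.

### Preliminaries

We observe independent vectors $y^{(1)},\dots,y^{(N)}\sim\mathcal N(0,C^*)$ at sites $x_1,\dots,x_n\in\mathbb R^d$, where $C^*=C(\theta^*)$. The vector $\theta$ collects all $q$ unknown parameters. It ranges over a compact convex set $\Theta\subset\mathbb R^q$ with nonempty interior, on which $C(\cdot)$ is positive definite and twice continuously differentiable. We write $\dot C_\theta h$ and $\ddot C_\theta[h,k]$ for directional derivatives. Put $S=N^{-1}\sum_ry^{(r)}y^{(r)\top}$ and $E=S-C^*$. The letter $c$ denotes absolute constants that may change between occurrences, and $\circ$ is the entrywise product.

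For a real or complex matrix $X$, let
$$\|X\|_\theta=\|C(\theta)^{-1/2}XC(\theta)^{-1/2}\|_F,\qquad |X|_\theta=\|C(\theta)^{-1/2}XC(\theta)^{-1/2}\|_2 .$$
The first norm comes from an inner product $\langle\cdot,\cdot\rangle_\theta$ on the symmetric matrices $\mathbb S^n$. A subscript $*$ stands for $\theta^*$. The Fisher information $\mathcal F$ of one realization is given by $h^\top\mathcal Fh=\frac12\|\dot C_*h\|_*^2$. Define
$$\mathrm{se}_j=\sqrt{(\mathcal F^{-1})_{jj}/N},\qquad \Delta=\operatorname*{argmin}_h\|E-\dot C_*h\|_* .$$
The vector $\Delta$ is $\mathcal F^{-1}$ times the averaged score, so it has mean zero and covariance $(N\mathcal F)^{-1}$.

Other work on this problem falls into four groups.

**1)** *Increasing domains.* Maximum likelihood is asymptotically normal for separated sites [3, 4]. Keshavarz, Scott and Nguyen [5] prove the rate $\sqrt{\log n/n}$ and asymptotic normality for unweighted least squares on perturbed lattices. Our preliminary Theorem 4.1 is a finite-sample relative of their result.

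**2)** *One realization on a fixed domain.* Castruccio [6] proves asymptotic efficiency for the microergodic parameters of models with power-law spectral tails, under conditions on the information that are verified for grids and similar designs. His estimator is either the global maximizer or one scoring step from a pilot that already has the optimal rate. Simas and Wallin [7] treat scale and roughness on grids. Qaqish, Banerjee and Li [8] analyze the global maximizer for the isotropic squared exponential model on designs that fill a cube.

**3)** *Replicated fields.* Chen and Sanz-Alonso [9] estimate precision matrices nonparametrically from polylogarithmically many realizations, for local precision operators and homogeneously scattered sites.

**4)** *General finite-sample theory.* Spokoiny [10] derives expansions like (1) from an assumed local quadratic approximation of the likelihood.

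Our result is nonasymptotic, covers all parameters, and concerns the output of a specified algorithm started from a crude estimate. It needs no separation or coverage condition outside the identifying subset, and no assumption on the orders of the entries of $\mathcal F$. It does not cover one realization on a fixed domain. In that regime not all Matérn parameters can be estimated consistently when $d\le3$ [11], and the results of [6–8] are complementary to ours.

Section 2 motivates the method, Section 3 defines it, and Section 4 analyzes it. Section 5 concludes.

## 2 Motivation for the reweighted method

**a) The Frobenius norm discards information.** For dense sites, $\|C(\theta)-S\|_F$ is dominated by a few leading eigenvectors of $C^*$. The nugget and the smoothness are visible mainly in the trailing ones. The classical remedy is to weight the residual by an estimated precision matrix [12].

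**b) One scoring step does not repair a crude estimate.** Consider fitting the map $\theta\mapsto(\sqrt n\,\theta_1,\ \sqrt n\,\theta_1^2+\theta_2)$ to the noiseless observation $0$. A Gauss–Newton step from $(\rho,0)$ lands at $(0,\sqrt n\rho^2)$. Unequal rates can thus force the initial error to be polynomially small in $n$.

**c) Only the turning of the tangent spaces matters.** The image of the map in b) is flat, and the difficulty comes from its coordinates. This is the distinction between intrinsic and parameter-effects curvature [13, 14]. We handle the coordinates by gradually removing a ridge penalty, a device from nonlinear inverse problems [15]. The main new step is to show that the tangent spaces of covariance models turn at a polylogarithmic speed, whatever the design.

## 3 The reweighted SPS algorithm

### 3.1 STAGES I and II: A preliminary estimate

The first two stages are those of [1], run on a subset of the sites that we call the *anchor*. The anchor may be the whole design. A subscript $0$ on a matrix denotes its restriction to the anchor.

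**Assumption 1.** There is $\mu>0$ such that $\|C_0(\theta)-C_0(\theta')\|_F\ge\mu\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.

This assumption is in force throughout. By compactness, it says that $C_0$ and its derivative are injective on $\Theta$. Injectivity of the derivative is the linear independence condition of [1]. Injectivity of $C_0$ excludes a distant parameter with the same covariance.

Measuring derivatives in operator norm from Euclidean to Frobenius norm, set
$$A=\sup_\Theta\|\dot C_0\|+\operatorname{diam}(\Theta)\sup_\Theta\|\ddot C_0\|,\qquad\kappa=\sup_\Theta\|C_0\|_2,\qquad\gamma=\frac{\mu^2}{A\kappa}.$$
We have $\mu\le A$, and $\|X_0\|_F\le\kappa\|X\|_\vartheta$ for every $X$ and $\vartheta\in\Theta$. Hence
$$\|\dot C_\theta h\|_\vartheta\ge\gamma\|h\|\qquad(\theta,\vartheta\in\Theta). \tag{2}$$

**Remark 1.** The number $\gamma$ depends only on the anchor. For the squared exponential model, $\{0,\pm e_1,\dots,\pm e_d\}$ is an anchor. More generally, a finite anchor exists if the covariance function is identifiable and its parameter derivatives are linearly independent functions. Indeed, each divided difference $\int_0^1\dot C_{\theta+xrh}h\,dx$, with $\|h\|=1$ and $r\ge0$, is nonzero at some pair of sites, and the triples $(\theta,h,r)$ form a compact set.

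Now take $m$ disjoint translates of a fixed anchor, with translation vectors at least one unit apart. Suppose the covariance at lag $u$ and its first two parameter derivatives are $O((1+\|u\|)^{-d-1})$. Then absolute row sums are bounded, so $\kappa\lesssim1$ and $A\lesssim\sqrt m$. Since $\mu\gtrsim\sqrt m$, we get $\gamma\gtrsim\sqrt m$.

Let $G$ be a symmetric matrix of positive weights, and let $0<\alpha\le\kappa/(\sqrt N\|G\|_F)$. STAGE I computes
$$\hat P=\operatorname*{argmin}_{P\succ0}\ \langle S_0,P\rangle-\log\det P+\alpha\langle G,|P|\rangle .$$
Its optimality condition is $\hat P^{-1}=S_0+\alpha G\circ Z$ with $|Z_{ij}|\le1$. Thus
$$\|\hat P^{-1}-S_0\|_F\le\kappa/\sqrt N. \tag{3}$$
We use nothing else about $\hat P$, so $S_0$ may replace $\hat P^{-1}$.

STAGE II works with $f(\theta)=\frac12\|C_0(\theta)-\hat P^{-1}\|_F^2$. Call the model *log-linear* if each entry of $C(\theta)$ is a constant plus the exponential of an affine function of $\theta$. The stage may return any $\tilde\theta\in\Theta$ such that either

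1. $f(\tilde\theta)\le\min_\Theta f+\kappa^2/N$, or
2. the model is log-linear and $\langle\nabla f(\tilde\theta),\tilde\theta-\theta\rangle\le A\kappa\|\tilde\theta-\theta\|/\sqrt N$ for all $\theta\in\Theta$.

For fixed $q$, a grid search achieves the first condition. The second asks only for an approximate stationary point, which projected gradient descent finds in polynomially many steps in any dimension.

### 3.2 STAGE III: Reweighting

Choose $\lambda_0\ge\sup_\Theta\|C^{-1}\|_2\,\sup_\Theta\|\dot C\|$. Form the sequence $\lambda_0,\lambda_1,\dots$ by halving until a value at most $\gamma$ is reached, and then append the value $0$. Using all $n$ sites, define
$$F_l(\theta)=\tfrac12\|C(\theta)-S\|_{\tilde\theta}^2+\tfrac12\lambda_l^2\|\theta-\tilde\theta\|^2 .$$
Let $\beta$ bound the Hessian norms of these functions on $\Theta$, and let $\tau\in(0,1]$ be a tolerance.

> **STAGE III.** Start at $\theta=\tilde\theta$. For $l=0,1,\dots$ in turn, repeat $\theta\leftarrow\theta-\nabla F_l(\theta)/\beta$ until $\|\nabla F_l(\theta)\|\le\gamma\tau/\sqrt N$. Return the last point as $\hat\theta$. If an iterate leaves $\Theta$, return $\tilde\theta$.

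The weight matrix $C(\tilde\theta)^{-1}$ is computed once, and the sample is not split.

## 4 Statistical analysis of the estimator

Fix $t\ge1$ and put
$$\omega=\sqrt{(q+t)/N}+(q+t)/N .$$

### 4.1 Learning the weight matrix

The following standard estimates are proved in the Appendix.

**Lemma 4.1.** *For $Y\in\mathbb S^n$ and $x>0$,*
$$\Pr\{\langle Y,E\rangle_*>2\|Y\|_*\sqrt{x/N}+2|Y|_*x/N\}\le e^{-x}. \tag{4}$$
*Let $U$ be a compact subset of $\mathbb R^p$, $p\le2q$, and let $u_0\in U$. Let $T_u$, $u\in U$, be linear maps of rank at most $q$ from $(\mathbb S^n,\|\cdot\|_*)$ to a Euclidean space, with $\|T_u-T_{u'}\|\le K\|u-u'\|$. With probability at least $1-e^{-t}$,*
$$\|T_{u_0}E\|\le c\|T_{u_0}\|\omega,\qquad\sup_{u\in U}\|(T_u-T_{u_0})E\|\le cK\operatorname{diam}(U)\,\omega .$$

**Theorem 4.1.** *For every $N\ge1$, with probability at least $1-e^{-t}$, every possible output of STAGE II satisfies $\|\tilde\theta-\theta^*\|\le c\,\omega/\gamma$.*

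*Proof.* Apply Lemma 4.1 to $T_\theta X=\dot C_{0,\theta}^\top X_0$, where the adjoint is taken for the Frobenius inner product. Together with (3), this gives
$$\Xi:=\sup_{\theta\in\Theta}\|\dot C_{0,\theta}^\top(\hat P^{-1}-C_0^*)\|\le cA\kappa\omega .$$
Let $h=\tilde\theta-\theta^*$. In case 1, expanding $f(\tilde\theta)-f(\theta^*)$ yields $\frac12\mu^2\|h\|^2\le\Xi\|h\|+\kappa^2/N$. The claim follows because $\kappa/\mu\le1/\gamma$.

In case 2, log-linearity gives, entry by entry,
$$\langle C_0(\tilde\theta)-C_0^*,\dot C_{0,\tilde\theta}h\rangle=\int_0^1\|\dot C_{0,\tilde\theta-xh/2}h\|_F^2\,dx\ge\mu^2\|h\|^2 .$$
Therefore $\mu^2\|h\|^2-\Xi\|h\|\le\langle\nabla f(\tilde\theta),h\rangle\le A\kappa\|h\|/\sqrt N$, and the claim follows again. ∎

Case 2 is a version of the familiar argument for least squares with a monotone link function; see, for example, [16].

### 4.2 Learning the hyperparameters

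Let $\mathcal D$ consist of the matrices $\lambda I_q$ and $\lambda e_je_j^\top$, for $\lambda\ge0$ and $j\le q$.

**Definition 4.1.** The point $\theta^*$ is *$\Lambda$-regular* if the ball of radius $1/\Lambda$ around it lies in $\Theta$ and, for all $\theta$ in this ball, $h,k\in\mathbb R^q$ and $D\in\mathcal D$,
$$|\dot C_\theta h|_\theta\le\Lambda\|h\|, \tag{R1}$$
$$\min_{g\in\mathbb R^q}\big\{\|\ddot C_\theta[h,k]-\dot C_\theta g\|_\theta^2+\|Dg\|^2\big\}\le\Lambda^2\|k\|^2\big(\|\dot C_\theta h\|_\theta^2+\|Dh\|^2\big). \tag{R2}$$

Condition (R2) limits the speed at which the space $\mathcal T_D(\theta)=\{(\dot C_\theta h,Dh):h\in\mathbb R^q\}$ turns. By (2) and the choice $g=0$, every interior point is regular for some $\Lambda$. If the entries have two bounded derivatives and $\gamma\gtrsim1$, this gives $\Lambda=O(nb)$. Section 4.3 gives much better bounds.

We can now state the main result.

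**Theorem 4.2.** *There is an absolute constant $c_0$ with the following property. Let $\theta^*$ be $\Lambda$-regular, $0<\varepsilon\le1$ and $\tau=\varepsilon/c_0$. Suppose that*
$$\gamma\ge c_0\Lambda\sqrt N\,\omega^2/\varepsilon. \tag{5}$$
*Then, with probability at least $1-2e^{-t}$,*
$$|\hat\theta_j-\theta_j^*-\Delta_j|\le\varepsilon\,\mathrm{se}_j\quad(j=1,\dots,q),\qquad\|C(\hat\theta)-C^*-\dot C_*\Delta\|_*\le\varepsilon/\sqrt N,$$
*and each level of STAGE III takes at most $c\beta\lambda_0^2(q+t)^2/(\gamma^4\varepsilon^2)$ gradient steps.*

Condition (5) holds if $N\gamma^2\ge c\Lambda^2(q+t)^4/\varepsilon^2$. When $N\ge q+t$, the exponent 4 can be replaced by 2. The proof uses two deterministic lemmas. In both, $\mathcal B$ is the closed ball of radius $r$ around $\theta^*$, and curves are piecewise $C^1$. Let $\Pi_\theta$ be the $\|\cdot\|_*$-orthogonal projector onto the range of $\dot C_\theta$, and put
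$$\sigma_j=\min\{\|\dot C_*h\|_*:h_j=1\}=\sqrt{2/N}\big/\mathrm{se}_j .$$

**Lemma 4.2.** *Let $\theta^*$ be $\Lambda$-regular and $\zeta=\Lambda r\le1/100$.*

*(a) $\|X\|_\theta\le e^{\Lambda\|\theta-\vartheta\|}\|X\|_\vartheta$ for $\theta,\vartheta\in\mathcal B$.*

*(b) Fix $\vartheta\in\mathcal B$ and $D\in\mathcal D$. The projector onto $\mathcal T_D(\theta)$, orthogonal for $(\|\cdot\|_\vartheta^2+\|\cdot\|^2)^{1/2}$, is $2\Lambda$-Lipschitz in $\theta\in\mathcal B$.*

*(c) Suppose a curve in $\mathcal B$ joins $\theta^*$ to $\theta$, and its image under $C$ has $\|\cdot\|_*$-length $\ell$. Put $X=C(\theta)-C^*$ and define $h$ by $\dot C_*h=\Pi_*X$. Then*
$$\|X-\dot C_*h\|_*\le2\zeta\ell,\qquad\sigma_j|\theta_j-\theta_j^*-h_j|\le8\zeta\ell .$$

*Proof.* (a) By (R1), $\log v^\top C(\cdot)v$ is $\Lambda$-Lipschitz for each $v\ne0$. Hence $\|C(\theta)^{-1/2}C(\vartheta)^{1/2}\|_2^2\le e^{\Lambda\|\theta-\vartheta\|}$, which gives the claim.

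(b) Let $J$ be the map $h\mapsto(\dot C_\theta h,Dh)$, which is injective by (2), and let $Q$ be the projector onto its range. The derivative of $Q$ in direction $k$ is $Z+Z^\top$, where $Z=(I-Q)(\partial_kJ)J^+$. Since $Z=(I-Q)ZQ$, this derivative has norm $\|Z\|$. By (R2) and (a), $\|Z\|\le e^{4\zeta}\Lambda\|k\|$.

(c) By (b) with $D=0$, the component of the velocity normal to the range of $\dot C_*$ is at most $2\zeta$ times the speed. Integration gives the first bound.

Next take $D=\sigma_je_je_j^\top$. A unit vector of $\mathcal T_D(\theta^*)$ has second component of norm at most $1/\sqrt2$. By (b), the corresponding bound anywhere in $\mathcal B$ is $1/\sqrt2+2\zeta$, so the first component has norm at least $1/2$. The image of the curve under $\theta\mapsto(C(\theta),D\theta)$ therefore has length at most $2\ell$. Integrating its normal velocity, we find $g$ with
$$\|X-\dot C_*g\|_*^2+\sigma_j^2(\theta_j-\theta_j^*-g_j)^2\le(4\zeta\ell)^2 .$$
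Finally, $\sigma_j|g_j-h_j|\le\|\dot C_*(g-h)\|_*=\|\Pi_*(\dot C_*g-X)\|_*\le4\zeta\ell$. ∎

The next lemma takes the place of local convexity. Its first part is the classical lifting of rays; see [17].

**Lemma 4.3.** *Let $\Phi$ be a $C^2$ map from $\mathcal B$ to a Euclidean space with $\Phi(\theta^*)=0$. Let $Q_\theta$ be the orthogonal projector onto the range of $\dot\Phi_\theta$. Suppose that, on $\mathcal B$,*
$$\|\dot\Phi_\theta h\|\ge\sigma\|h\|,\qquad\|Q_\theta-Q_*\|\le\tfrac1{10},\qquad\|Q_\theta z\|\le\eta,$$
*where $0<40\eta\le\sigma r$. Put $F=\frac12\|\Phi-z\|^2$. Let $\mathsf d(\theta)$ be the infimum of the lengths of the $\Phi$-images of curves in $\mathcal B$ from $\theta^*$ to $\theta$.*

*(a) There is a $C^1$ map $\chi$ from $\{v\in\operatorname{range}Q_*:\|v\|<20\eta\}$ to the interior of $\mathcal B$ such that $Q_*\Phi(\chi(v))=v$ and $\mathsf d(\chi(v))\le1.01\|v\|$.*

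*(b) Let $\mathsf d(\theta^0)\le6\eta$. A continuous path from $\theta^0$ on which $F\le F(\theta^0)$ stays in $O=\chi(\{\|v\|<10\eta\})$, and $F\ge F(\theta^0)-25\eta^2$ on it. Every point of $O$ with $\|\nabla F\|\le\sigma\eta$ has $\mathsf d\le3\eta$.*

*Proof.* (a) Every vector $Y$ in the range of $\dot\Phi_\theta$ satisfies $\|Y\|\le1.01\|Q_*Y\|$. So $Q_*\dot\Phi_\theta$, as a map onto the range of $Q_*$, has an inverse of norm at most $1.01/\sigma$. The solution of $\theta'=(Q_*\dot\Phi_\theta)^{-1}v$ with $\theta(0)=\theta^*$ moves at speed less than $0.51r$. Let $\chi(v)=\theta(1)$. The identity and the length bound follow by integration.

(b) As a $C^1$ right inverse, $\chi$ has invertible derivative. Thus $O$ is open, and its boundary lies in $\chi(\{\|v\|=10\eta\})$, where $\|\Phi\|\ge10\eta$. A curve from $\theta^*$ whose image has length less than $10\eta$ cannot reach this boundary. Hence $\theta^0\in O$.

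Integrating along curves gives $\|\Phi\|\le\mathsf d$ and $|\langle z,\Phi\rangle|\le\eta\,\mathsf d$. It follows that $F(\theta^0)-F(\theta^*)\le24\eta^2$ and
$$F(\chi(v))-F(\theta^*)\ge\tfrac12\|v\|^2-1.01\eta\|v\| .$$
The right side is always at least $-\eta^2$, and it exceeds $24\eta^2$ when $\|v\|=10\eta$. This proves the claims about the path.

If $\|\nabla F(\theta)\|\le\sigma\eta$ at $\theta=\chi(v)$, then $\|Q_\theta(\Phi(\theta)-z)\|\le\eta$, so $\|Q_\theta\Phi(\theta)\|\le2\eta$. Therefore $\|v\|\le2\eta+0.101\|v\|$, and $\mathsf d(\theta)\le3\eta$. ∎

*Proof of Theorem 4.2.* Put $\rho=c_1\omega/\gamma$, $r=60\rho$ and $\zeta=\Lambda r$. We choose the absolute constant $c_1\ge1$ first and $c_0$ afterwards. By (5),
$$\zeta\omega\le60c_1\varepsilon/(c_0\sqrt N). \tag{6}$$
Since $\sqrt N\omega\ge1$, we have $\zeta\le1/100$ for large $c_0$. For large $c_1$, Theorem 4.1 gives $\|\tilde\theta-\theta^*\|\le\rho$ with probability at least $1-e^{-t}$.

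*Step 1: the noise.* Define $W_\vartheta$ by $\langle W_\vartheta X,Y\rangle_*=\langle X,Y\rangle_\vartheta$. It is self-adjoint, so Lemma 4.2(a) shows that it is $3\Lambda$-Lipschitz on $\mathcal B$. The maps $T_{\theta,\vartheta}=\Pi_\theta W_\vartheta$ have rank $q$ and, by Lemma 4.2(b), are $c\Lambda$-Lipschitz on $\mathcal B\times\mathcal B$. By Lemma 4.1, with probability at least $1-e^{-t}$,
$$\|\Pi_*E\|_*\le c\omega,\qquad\sup_{\theta,\vartheta\in\mathcal B}\|(T_{\theta,\vartheta}-\Pi_*)E\|_*\le c\zeta\omega. \tag{7}$$
These constants do not depend on $c_1$. We work on the two events from now on. For large $c_1$, (7) implies
$$|\langle E,\dot C_\theta h\rangle_{\tilde\theta}|=|\langle T_{\theta,\tilde\theta}E,\dot C_\theta h\rangle_*|\le\gamma\rho\,\|\dot C_\theta h\|_{\tilde\theta}\qquad(\theta\in\mathcal B). \tag{8}$$

*Step 2: the iterates.* Give $\mathbb S^n\oplus\mathbb R^q$ the norm $(\|\cdot\|_{\tilde\theta}^2+\|\cdot\|^2)^{1/2}$. Then $F_l=\frac12\|\Phi_l-z_l\|^2$, where
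$$\Phi_l(\theta)=\big(C(\theta)-C^*,\ \lambda_l(\theta-\theta^*)\big),\qquad z_l=\big(E,\ \lambda_l(\tilde\theta-\theta^*)\big).$$
By (2), (8) and Lemma 4.2(b), Lemma 4.3 applies with $\sigma=(\gamma^2+\lambda_l^2)^{1/2}$ and $\eta=\eta_l=(\gamma+\lambda_l)\rho$. Write $\mathsf d_l$ for the corresponding distance.

The straight segment shows that $\mathsf d_0(\tilde\theta)\le\sqrt2\lambda_0\rho\le6\eta_0$. Suppose level $l$ starts at a point with $\mathsf d_l\le6\eta_l$. The function $F_l$ does not increase along a gradient step with step size $1/\beta$, as long as the segment remains in $\mathcal B$. By Lemma 4.3(b), the polygonal path of the iterates never leaves $O$.

Each step lowers $F_l$ by at least $\gamma^2\tau^2/(2\beta N)$. So there are at most $50\beta N\eta_l^2/(\gamma\tau)^2$ steps, which gives the stated count because $\lambda_0\ge\gamma$. The stopping tolerance is at most $\sigma\eta_l$, so the level ends at a point with $\mathsf d_l\le3\eta_l$. Since $\mathsf d_{l+1}\le\mathsf d_l$ and $\eta_l\le2\eta_{l+1}$, the induction continues.

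At the last level, $\lambda_l=0$ and $\eta_l=\gamma\rho$. Using Lemma 4.2(a), we conclude that $\hat\theta$ is joined to $\theta^*$ by a curve as in Lemma 4.2(c), with $\ell\le4\gamma\rho=4c_1\omega$.

*Step 3: the expansion.* Let $X=C(\hat\theta)-C^*$ and $\dot C_*h=\Pi_*X$. The stopping rule and (2) give $\|T_{\hat\theta,\tilde\theta}(X-E)\|_*\le\tau/\sqrt N$. Moreover $\Pi_*E=\dot C_*\Delta$, $\|X\|_*\le\ell$ and $\|T_{\hat\theta,\tilde\theta}-\Pi_*\|\le c\zeta$. With (7), this yields
$$\sigma_j|h_j-\Delta_j|\le\|\dot C_*(h-\Delta)\|_*\le\tau/\sqrt N+c\zeta(\ell+\omega).$$
By Lemma 4.2(c), both $\sigma_j|\hat\theta_j-\theta_j^*-\Delta_j|$ and $\|X-\dot C_*\Delta\|_*$ are at most $\tau/\sqrt N+cc_1\zeta\omega$. By (6), this is at most $\varepsilon/\sqrt N$ for large $c_0$. The formula for $\sigma_j$ completes the proof. ∎

**Corollary 4.1.** *Under the conditions of Theorem 4.2, for each $j$,*
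$$\Pr\{|\hat\theta_j-\theta_j^*|>(\sqrt{2t}+2\varepsilon)\,\mathrm{se}_j\}\le4e^{-t}.$$
*Conversely, there is $\theta^1\in\Theta$ such that every estimator of $\theta_j$ errs by at least $\mathrm{se}_j/14$ with probability at least $2/5$, under $\theta^*$ or under $\theta^1$.*

*Proof.* We have $\Delta_j=\langle Y,E\rangle_*$ with $Y=\frac12\dot C_*\mathcal F^{-1}e_j$. Here $\|Y\|_*=\sqrt{N/2}\,\mathrm{se}_j$, and $|Y|_*\le(\Lambda/\gamma)\|Y\|_*$ by (R1) and (2). Applying (4) to $\pm Y$ and using (5) gives the first claim.

For the second, scale the minimizer in the definition of $\sigma_j$ to a vector $h$ with $\|\dot C_*h\|_*=1/(4\sqrt N)$. Apply Lemma 4.3(a) to $\Phi=C-C^*$ in the norm $\|\cdot\|_*$, with $z=0$, $\sigma=\gamma$ and $\eta=\gamma\rho$. Put $\theta^1=\chi(\dot C_*h)$. Lemma 4.2(c) gives $|\theta_j^1-\theta_j^*|\ge0.9|h_j|>\mathrm{se}_j/7$. The Kullback–Leibler divergence of the sample law at $\theta^1$ from that at $\theta^*$ is at most $\frac N2\|C(\theta^1)-C^*\|_*^2<1/30$. Pinsker's inequality and the two-point argument finish the proof. ∎

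The same bound on $|Y|_*$ and Lyapunov's theorem show that $(\hat\theta_j-\theta_j^*)/\mathrm{se}_j\Rightarrow\mathcal N(0,1)$. This holds along any sequence of designs with $q$ fixed, $\tau\to0$ and $\gamma\sqrt N/\Lambda\to\infty$.

### 4.3 Logarithmic bounds on the regularity constant

Let $B$ bound the entries of $C(\theta)$, and let $b$ bound $\|C(\theta)^{-1}\|_2$, on $\Theta$. Put
$$L=3+\log(nBb)+\log_+(1/\gamma).$$
With $u_{ij}=x_i-x_j$, the standard anisotropic models have the form
$$C_{ij}(\theta)=e^a\,\mathbb E\exp(-Vu_{ij}^\top Mu_{ij})+\theta_0\delta_{ij}. \tag{9}$$
The choice $V=1$ gives the squared exponential model. If $\Gamma_\nu$ is a gamma variable of shape $\nu$, then $V=1/(4\Gamma_\nu)$ gives the Matérn model and $V=\Gamma_\nu$ the rational quadratic model. The shape $\nu>0$ may be unknown.

The matrix $M$ may be scalar, diagonal or general, and is written in Frobenius-orthonormal coordinates. We choose the unit of length so that $M\succeq I$ on $\Theta$. The nugget $\theta_0$ is either known, possibly zero, or unknown and positive on $\Theta$. In the latter case its coordinate may be $\theta_0$ or $\log(e^a+\theta_0)$. The squared exponential model is log-linear if the nugget is known or the second coordinate is used. Below, $c_\Theta$ depends only on the ranges of $a$, $\theta_0$ and $\nu$.

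**Lemma 4.4.** *For the models (9), condition (R1) holds on all of $\Theta$ with constant $c_\Theta\sqrt d\,L$. For the squared exponential model, let $v$ be a unit vector and $\xi_{ij}=v^\top M^{1/2}u_{ij}$. Then also $|\mathrm i\,\xi\circ C(\theta)|_\theta\le2\sqrt L$.*

*Proof.* Let $Z\sim\mathcal N(0,I_d)$ be independent of $V$, and let $\phi_i=\exp(\mathrm i\sqrt{2V}Z^\top M^{1/2}x_i)$. For a real random variable $g$, put $K_g=e^a\mathbb E[g\,\phi\phi^{\mathsf H}]$. Then $K_1=C-\theta_0I\preceq C$.

We have $\phi\phi^{\mathsf H}\preceq nI\preceq nbC$ and $|g|\le x+se^{(|g|-x)/s}$ for $x,s>0$. Choosing $x=s(L+\log\mathbb Ee^{|g|/s})$ gives
$$|K_g|_\theta\le s\big(1+L+\log\mathbb Ee^{|g|/s}\big). \tag{10}$$

By Gaussian integration by parts, the derivative in $M$ along $M^{1/2}vv^\top M^{1/2}$ is $K_g$ with $g=((v^\top Z)^2-1)/2$. For $s=2$, the right side of (10) is at most $4L$. A general direction $H$ can be written as
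$$H=\sum_l\alpha_lM^{1/2}v_lv_l^\top M^{1/2},\qquad\|v_l\|=1,\qquad\sum_l|\alpha_l|\le\sqrt d\,\|H\|_F. \tag{11}$$
The derivative in $\nu$ is $K_g$ with $g=\log\Gamma_\nu-\mathbb E\log\Gamma_\nu$, and we take $s=2/\nu$. The remaining derivatives are bounded combinations of $K_1\preceq C$ and, if the nugget is unknown, $I\preceq C/\theta_0$. This proves (R1).

When $V=1$, we have $\mathrm i\,\xi\circ C=K_g$ with $g=v^\top Z/\sqrt2$. Take $s=L^{-1/2}$ in (10) and use $\mathbb Ee^{|g|/s}\le2e^{L/4}$. ∎

#### 4.3.1 The squared exponential model

In this model, differentiation multiplies the entries by a quadratic polynomial in $u_{ij}$. The following Bernstein-type inequality controls such multiplications in the weighted norm.

**Lemma 4.5.** *For the squared exponential model, let $Y$ be any matrix with $Y_{ij}=0$ whenever $u_{ij}^\top Mu_{ij}>2L$. With $\xi$ as in Lemma 4.4,*
$$\|\xi\circ Y\|_\theta\le c\sqrt L\,(\log L)\,\|Y\|_\theta .$$

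*Proof.* Assume $\|Y\|_\theta=1$. For $z\in\mathbb C$, define $Y(z)_{ij}=e^{\mathrm iz\xi_{ij}}Y_{ij}$. For real $x$ we have $Y(x)=U_xYU_x^{\mathsf H}$, where $U_x$ is diagonal with entries $\exp(\mathrm ix\,v^\top M^{1/2}x_i)$.

By Lemma 4.4, the derivative of $U_xCU_x^{\mathsf H}$ lies between $\pm2\sqrt L\,U_xCU_x^{\mathsf H}$. Hence $U_xCU_x^{\mathsf H}\preceq e^{2\sqrt L|x|}C$. Also $U_xCU_x^{\mathsf H}\preceq nBI\preceq e^LC$. Therefore
$$\|Y(x)\|_\theta\le\|C^{-1/2}U_xC^{1/2}\|_2^2\le\exp\min\{2\sqrt L|x|,L\}.$$

On the support of $Y$ we have $|\xi_{ij}|\le\sqrt{2L}$. So $\log\|Y(z)\|_\theta-\sqrt{2L}\,|\operatorname{Im}z|$ is subharmonic and bounded above in each half-plane, and it is dominated by the Poisson integral of its boundary bound. Let $\mathsf C$ be a standard Cauchy variable, for which $\Pr(|\mathsf C|>s)\le1/s$. Then
$$\log\|Y(x+\mathrm iy)\|_\theta-\sqrt{2L}|y|\le\mathbb E\min\{2\sqrt L|x+y\mathsf C|,L\}\le2\sqrt L|x|+1+2\sqrt L|y|\log L .$$
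Thus $\|Y(z)\|_\theta\le e^2$ for $|z|\le1/(6\sqrt L\log L)$. Cauchy's estimate for $Y'(0)=\mathrm i\,\xi\circ Y$ proves the claim. ∎

**Theorem 4.3.** *For the squared exponential model, let $\Lambda\ge c_\Theta\sqrt d\,L\log^2L$. Then every $\theta^*\in\Theta$ at distance at least $1/\Lambda$ from the boundary is $\Lambda$-regular.*

*Proof.* Lemma 4.4 gives (R1). For (R2), let $\|h\|=\|k\|=1$ and $X=\dot C_\theta h$. Write $k_a$, $H$ and $k_0$ for the variance, matrix and nugget components of $k$, and put $\psi_{ij}=k_a-u_{ij}^\top Hu_{ij}$. Direct differentiation gives
$$\ddot C_\theta[h,k]=\psi\circ X+\dot C_\theta g .$$
Here $g=0$ if the nugget is known. Otherwise $g$ has only a nugget component, equal to $-k_ah_0$ or $(k_0-k_a)h_0$ for the two choices of coordinate. In all cases $\|Dg\|\le\sqrt2\|Dh\|$ for $D\in\mathcal D$. It remains to bound $\|\psi\circ X\|_\theta$.

Let $m_{ij}=u_{ij}^\top Mu_{ij}$. Split $X=X_1+X_2$, where $X_2$ contains the entries with $m_{ij}>2L$. The nonzero entries of $X_2$ and of $\psi\circ X_2$ are bounded by
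$$B(1+m_{ij})^2e^{-m_{ij}}\le4Be^{-m_{ij}/2}\le4Be^{-L}.$$
Both matrices therefore have $\|\cdot\|_\theta$-norm at most $4nBbe^{-L}\le\gamma\le\|X\|_\theta$. In particular, $\|X_1\|_\theta\le2\|X\|_\theta$. Expanding $H$ by (11) and applying Lemma 4.5 twice to each term gives
$$\|\psi\circ X_1\|_\theta\le c\sqrt d\,L(\log^2L)\,\|X_1\|_\theta .$$
This proves (R2). ∎

For this model in log-linear coordinates, no stage requires a global search over the parameters. The number of gradient steps is polynomial in $d$ as well as in $n$ and $b$, provided the anchor constants are.

#### 4.3.2 Analytic families

For other families we use the fact that, at most points, the successive derivatives of a polynomial grow slowly. This idea comes from work on polynomial threshold functions [18–20]. We also need a classical weak-type inequality [21, Section 5.6]: for a real univariate polynomial $p$ of degree at most $m$,
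$$\operatorname{meas}\{x\in\mathbb R:|p'(x)|>\lambda|p(x)|\}\le cm/\lambda\qquad(\lambda>0). \tag{12}$$
Let $\mathcal Q$ be an axis-parallel cube with center $\bar\theta$ and half-side $s$.

**Lemma 4.6.** *Let $w$ be a nonzero vector-valued function, holomorphic near the polydisc $\|z-\bar\theta\|_\infty\le4s$ and real at real points. Suppose $\|w\|\le2^m\inf_{\mathcal Q}\|w\|$ on the polydisc, for an integer $m\ge1$. For $0<\delta<1$, put $r_0=\delta s/(cq^{3/2}m^2)$. Then, for all $\theta^*\in\mathcal Q$ outside a set of volume at most $\delta\operatorname{vol}(\mathcal Q)$,*
$$\|\partial_kw(\theta)\|\le\|k\|\,\|w(\theta)\|/r_0\qquad\text{whenever }\|\theta-\theta^*\|\le r_0 .$$

*Proof.* First, (12) extends to vectors of polynomials. Suppose $\|p'(x)\|>\lambda\|p(x)\|$, and let $Z$ be a standard Gaussian vector. The variables $Z^\top(p'(x)\pm\lambda p(x))$ are positively correlated. So $|Z^\top p'(x)|>\lambda|Z^\top p(x)|$ with probability at least $1/2$. Now apply (12) to $Z^\top p$ and use Fubini's theorem.

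Let $p$ be the Taylor polynomial of $w$ at $\bar\theta$ of total degree $m$. By Cauchy's estimates along complex lines, $\|w-p\|\le\inf_{\mathcal Q}\|w\|$ on the polydisc of radius $2s$. Let $p_l$ be the tensor of all partial derivatives of $p$ of order $l$, with the Euclidean norm. Apply the vector form of (12) on lines parallel to the axes, with $\lambda=cqm^2/(\delta s)$. Outside a set of the stated volume,
$$\|\partial_jp_l(\theta^*)\|\le\lambda\|p_l(\theta^*)\|\qquad(j\le q,\ l<m).$$

At such a point, $\|p_l(\theta^*)\|\le r_1^{-l}\|p(\theta^*)\|$, where $r_1=1/(\sqrt q\lambda)\le s$. For complex $h$ with $\|h\|\le r_1$, Taylor's formula gives $\|p(\theta^*+h)\|\le e\|p(\theta^*)\|$. Hence $\|w(\theta^*+h)\|\le7\|w(\theta^*)\|$.

By Cauchy's estimate, $\|\partial_kw(\theta)\|\le14\|k\|\|w(\theta^*)\|/r_1$ within distance $r_1/2$ of $\theta^*$. Within distance $r_0=r_1/28$ we therefore have $\|w(\theta)\|\ge\|w(\theta^*)\|/2$, and the claim follows. ∎

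**Theorem 4.4.** *Suppose the entries of $C$ extend holomorphically, with modulus at most $B$, to the points of $\mathbb C^q$ within sup-distance $R\le1$ of $\Theta$. Suppose (R1) holds on $\Theta$ with constant $\Lambda_0$. Let $s\le\min\{R/8,\,1/(\sqrt q\Lambda_0)\}$, and let the concentric double of $\mathcal Q$ lie in $\Theta$. For $0<\delta<1$, every $\theta^*\in\mathcal Q$ outside a set of volume at most $\delta\operatorname{vol}(\mathcal Q)$ is $\Lambda$-regular, with*
$$\Lambda=\frac{c\,q^{9/2}\,(L+\log(1/R))^2}{\delta s}.$$

*Proof.* Since $\Lambda\ge1/s\ge\Lambda_0$, only (R2) needs proof. As in Lemma 4.2(a), the norms $\|\cdot\|_\theta$ on the doubled cube are within a factor $e^2$ of $\|\cdot\|_{\bar\theta}$. So we may work in this fixed norm. Let $J(\theta)$ be the matrix of $\dot C_\theta$ in an orthonormal basis for it.

For $1\le l\le q$, let $w_l$ be the vector of all $l\times l$ minors of $J$. For $j\le q$, let $w_{(j)}$ be the vector of the $(q-1)\times(q-1)$ minors that omit column $j$. Empty minors equal 1.

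By the Cauchy–Binet formula, the squared moduli of the minors on a given set of $l$ columns sum to the Gram determinant of those columns. On $\mathcal Q$ this determinant is at least $\gamma^{2l}$, by (2). On the polydisc of radius $4s$ it is at most $(2nBb/R)^{2l}$, by the inequalities of Cauchy and Hadamard.

Thus Lemma 4.6 applies to these $2q$ functions with $m=\lceil2q(L+\log(1/R))\rceil$. Use it with $\delta/(2q)$ in place of $\delta$. The resulting $1/r_0$ has the order claimed for $\Lambda$. Fix $\theta^*$ outside the $2q$ exceptional sets, and let $\|\theta-\theta^*\|\le r_0$.

For $D\in\mathcal D$, stack $J$ on top of $D$ to form $J_D$. Let $\Omega$ be the exterior product of the columns of $J_D$, that is, its vector of maximal minors. Up to signs and zero entries,
$$\Omega=(\lambda^{q-l}w_l)_{l=0}^q\ \text{ if }D=\lambda I,\qquad\Omega=(w_q,\lambda w_{(j)})\ \text{ if }D=\lambda e_je_j^\top .$$
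Hence $\|\partial_k\Omega\|\le\|k\|\|\Omega\|/r_0$ at $\theta$, simultaneously for all $D$.

Multiply $J_D$ on the right by a constant matrix that makes its columns $f_1,\dots,f_q$ orthonormal at $\theta$. This only rescales $\Omega$. In the expansion
$$\partial_k\Omega=\sum_jf_1\wedge\dots\wedge\partial_kf_j\wedge\dots\wedge f_q,$$
the terms coming from the normal components of the $\partial_kf_j$ are orthogonal to each other and to $\Omega$. If $Q$ is the projector onto $\mathcal T_D(\theta)$, it follows that
$$\|(I-Q)(\partial_kJ_D)J_D^+\|_F\le\|\partial_k\Omega\|/\|\Omega\|\le\|k\|/r_0 .$$
This implies (R2) in the fixed norm, with constant $1/r_0$. ∎

The integral in (9) is holomorphic for $\operatorname{Re}M\succ0$ and $\operatorname{Re}\nu>0$, with local bounds that do not depend on the sites. By Lemma 4.4, Theorem 4.4 therefore applies to the Matérn and rational quadratic models with $s\asymp1/L$. Subdividing a fixed interior cube gives $\Lambda=O(L^3/\delta)$. Theorem 4.2 now yields all three rows of the table in Section 1. The exceptional set depends on the design but not on the data.

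**Remark 2.** The exceptional set cannot be removed from Theorem 4.4. Take $d=2$, the Matérn model with known $\nu=1/2$, diagonal $M$ and an unknown nugget. Let $M^*=\operatorname{diag}(9,16)$. Consider the curve
$$a=a^*+x,\qquad M=\operatorname{diag}\big((3+x)^2,(4+x)^2\big),\qquad e^a+\theta_0\text{ constant}.$$
Along it, the variance and the covariances at lags $(1,0)$ and $(0,1)$ are constant. These three quantities have independent gradients. At lag $(5/7,5/7)$, the covariance has zero first derivative and nonzero second derivative at $x=0$.

Form a design from a fixed anchor and equally many pairs at each of the three lags, with all these pieces sufficiently far apart. For the tangent $h$ of the curve, $\|\dot C_*h\|_*=O(1)$, while $\ddot C_*[h,h]$ is at distance of order $\sqrt n$ from the range of $\dot C_*$. So (R2) forces $\Lambda\gtrsim\sqrt n$, although $L=O(\log n)$.

## 5 Conclusions and further research

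One reweighted stage turns SPS into an efficient estimator. For the standard covariance families, it also reduces the required number of realizations from polynomial to polylogarithmic in the number of sites and the condition number.

Several questions remain open. **a)** Remark 2 uses an anisotropic model with a nugget, and isotropic Matérn models may need no exceptional set. **b)** Our bound on the number of gradient steps is polynomial in $b$, although the sample size is polylogarithmic in it. **c)** Outside log-linear models, we guarantee STAGE II only through a search whose cost is exponential in $q$. **d)** We do not know the smallest possible powers of $L$.

## Appendix: Proof of Lemma 4.1

Let $\alpha_i$ be the eigenvalues of $C^{*-1/2}YC^{*-1/2}$. Then $\langle Y,E\rangle_*=N^{-1}\sum_{r,i}\alpha_i(Z_{ri}^2-1)$, with independent standard normal $Z_{ri}$. For $|\lambda|<1/2$,
$$\log\mathbb Ee^{\lambda(Z^2-1)}\le\lambda^2/(1-2|\lambda|).$$
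Chernoff's method then gives (4), as in [22].

Let $T$ have rank at most $2q$. Apply (4), with $|Y|_*\le\|Y\|_*$, to $Y=T^\top v$, where $v$ runs over a $1/2$-net of the unit sphere in the range of $T$. The net needs at most $5^{2q}$ points. With probability at least $1-e^{-x}$,
$$\|TE\|\le c\|T\|\Big(\sqrt{(q+x)/N}+(q+x)/N\Big). \tag{13}$$
Taking $T=T_{u_0}$ and $x=t+1$ gives the first bound.

For the second, choose $2^{-l}\operatorname{diam}(U)$-nets $U_l\subset U$ with $U_0=\{u_0\}$ and $|U_l|\le(3\cdot2^l)^{2q}$. For $l\ge1$, link each $u\in U_l$ to a nearest point $u'\in U_{l-1}$. Apply (13) to $T_u-T_{u'}$ with $x=t+l+1+\log|U_l|$. The links at level $l$ then contribute at most $c\,l\,2^{-l}K\operatorname{diam}(U)\,\omega$. Summing over $l$ and using continuity gives the second bound. The total failure probability is at most $\sum_{l\ge0}e^{-t-l-1}\le e^{-t}$. ∎
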